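# Testing Unateness over Unordered Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f:\Sigma^n\to\{0,\dots,r-1\}$ is *unate* if $\Sigma$ can be ordered, separately in each coordinate, so that $f$ becomes monotone. We show that the query complexity of testing this property non-adaptively and with one-sided error is

$$\frac n\epsilon\cdot\sqrt{\min\{|\Sigma|,\ r\sqrt n/\epsilon\}},$$

up to a factor polylogarithmic in this quantity. The upper bound holds for all parameters. The lower bound holds for large $n$, $|\Sigma|\ge4$ and $2^{-\sqrt n/2}\le\epsilon\le10^{-7}$. For Boolean functions over large alphabets the bound is $n^{5/4}/\epsilon^{3/2}$, whereas over the binary alphabet a nearly linear number of queries suffices. For real-valued functions and constant $\epsilon\le1/10$, our tester is nearly optimal even among adaptive testers with two-sided error.

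## 1. Introduction

Goldreich, Goldwasser, Lehman, Ron and Samorodnitsky [13] test monotonicity of a function $f:\{0,1\}^n\to\{0,1\}$ with $O(n/\epsilon)$ queries. They extend their tester in three directions. An alphabet of size $d$ costs them a factor of $\log d$, a range of size $r$ costs a factor of $r$, and passing from monotonicity to unateness costs a factor of $\sqrt n$. In this work we ask how small these costs can be made when the three extensions are combined.

Unateness is treated in [13] only for the binary alphabet. It is defined there by choosing a permutation of the alphabet in each coordinate, and this definition applies to any alphabet. Throughout, $\Sigma=\{0,\dots,d-1\}$ and $\Xi=\{0,\dots,r-1\}$.

**Definition 1.** A function $f:\Sigma^n\to\Xi$ is *unate* if there are total orders $\le_1,\dots,\le_n$ on $\Sigma$ such that $f(x)\le f(y)$ whenever $x_i\le_i y_i$ for all $i$.

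A function is *$\epsilon$-far* from unate if it disagrees with each unate function on more than $\epsilon d^n$ points. A *tester* queries $f$. It must accept unate functions and reject $\epsilon$-far ones, each with probability at least $2/3$. It has *one-sided error* if it never rejects a unate function, and it is *non-adaptive* if it selects its queries in advance. All testers in [13] have both features.

### 1.1. Perspective

Later work removed almost all of the three costs, provided that each coordinate may use only the standard order or its reverse. For that restricted notion, Baleshzar et al. [2] give a non-adaptive one-sided tester with $O(\frac n\epsilon\log\frac{nd}\epsilon)$ queries, for every range. When the orders are known and the range is Boolean, $n^{1/2+o(1)}/\epsilon^2$ queries suffice for every $d$ [6].

One might therefore expect a non-adaptive one-sided tester for Definition 1 whose complexity is nearly linear in $n/\epsilon$ and polylogarithmic in $d$. We show that none exists, even for Boolean functions.

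### 1.2. The lower bound

Let

$$K\stackrel{\rm def}=\min\Big\{d,\ \frac{r\sqrt n}{\epsilon}\Big\},\qquad B\stackrel{\rm def}=\frac n\epsilon\sqrt K,\qquad \ell\stackrel{\rm def}=\log_2(2B).$$

**Theorem 1.** *Let $n$ be sufficiently large, $d\ge4$, $r\ge2$ and $2^{-\sqrt n/2}\le\epsilon\le10^{-7}$. Every non-adaptive one-sided tester for unateness of functions $f:\Sigma^n\to\Xi$ makes $\Omega(B/\ell)$ queries.*

All hidden constants in this paper are absolute. For Boolean functions the bound grows like $\sqrt d$ until $d$ reaches about $\sqrt n/\epsilon$. From there on it is $\tilde\Omega(n^{5/4}/\epsilon^{3/2})$.

### 1.3. A matching algorithm

Let $M^i$ be the matrix with rows $a\in\Sigma$ and columns $z\in\Sigma^{n-1}$ whose $(a,z)$-entry is the value of $f$ with $a$ in coordinate $i$ and $z$ elsewhere. Two rows are *incomparable* if each exceeds the other in some column.

**Algorithm 1.** Let $R=CB\ell^4$, for a sufficiently large constant $C$. For every pair $(s,t)$ of powers of two with $st\le R$, perform $\lceil R/(st)\rceil$ independent trials of the following form.

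1. Choose a coordinate $i$, and then $s$ rows and $t$ columns of $M^i$, all uniformly and independently.
2. Query the resulting submatrix, and *reject* if it has two incomparable rows.

*Accept* if no trial rejects.

**Theorem 2.** *For all $n,d,r\ge2$ and $0<\epsilon<1$, Algorithm 1 is a non-adaptive one-sided tester for unateness. It makes $O(B\ell^6)$ queries.*

Thus, for Boolean functions and small constant $\epsilon$, the exponent $3/2$ of [13] can be lowered to $5/4$ over all alphabets at once. Testers of the kind used in [13] can go no lower.

### 1.4. Real-valued functions

Algorithm 1 only compares values. It therefore applies to real-valued functions, with $r=d^n$ and $K=d$. In this setting neither adaptivity nor two-sided error improves the polynomial dependence on $n$ and $d$.

**Theorem 3.** *Let $n\ge2$ and $1/d\le\epsilon\le1/10$. Every tester for unateness of functions $f:\Sigma^n\to\mathbb R$, even an adaptive one with two-sided error, makes $\Omega(n\sqrt{d/\epsilon})$ queries.*

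### 1.5. Techniques

For Theorem 1 we divide the symbols of each coordinate into about $K$ hidden levels. The function respects the order between levels, but its terms disagree about the order inside a level. To refute unateness, a tester must catch two terms that disagree on the *same* level of the *same* coordinate. The factor $\sqrt K$ is the price of this collision.

The construction adapts Talagrand's random DNF [18], which was brought to monotonicity testing in [4] and to unateness in [10]. From [12, 10, 3] we borrow a spanning-forest count and the use of random orders to dispose of distant queries. Collisions among small blocks also underlie the non-adaptive lower bounds for graph properties in [14].

For Theorem 2 we sort the rows of $M^i$ by pivoting in a tournament, in the spirit of [1]. We charge the changes to a matching of conflicting rows. A variance argument confines the relevant row sums to about $K$ values, and a birthday argument, related to [13, Lemma 19], then finds two incomparable rows. The work is divided among scales by Levin's strategy (see [5]).

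### 1.6. Related work

For Boolean functions and constant $\epsilon$, the best earlier lower bound we know for non-adaptive one-sided unateness testers is $\Omega(n/\log n)$ [3], which improves on [10]. It concerns the binary alphabet, where it is nearly tight. With adaptivity, the complexity for that alphabet is $\tilde\Theta(n^{2/3})$ [10, 9]. For real values and constant $\epsilon$, the restricted notion of Section 1.1 has adaptive complexity $\Theta(n\log d)$ [2].

The functions of Definition 1 are called *strongly unate* in multiple-valued logic [17]. In statistics they are studied as isotonic arrays with unknown permutations [15, 16]. For $n=r=2$ they are the chain graphs. We know of no earlier bounds for testing this class for general $n$ and $d$.

### 1.7. An open problem

Theorem 1 does not cover adaptive or two-sided testers, and Theorem 3 needs an unbounded range. Does adaptive testing of *Boolean* functions over large alphabets require polynomially more than $n^{2/3}$ queries?

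### Organization

Section 2 records two tools. Sections 3, 4 and 5 contain the proofs of Theorems 1, 2 and 3, respectively.

## 2. Preliminaries

Distance always means the fraction of disagreeing entries. We write $\epsilon_{\rm U}(f)$ for the distance of $f$ from the unate functions.

**Fact 4.** *A monotone function from a subset $Q$ of a finite poset to $\Xi$ extends to a monotone function from the whole poset to $\Xi$.*

Indeed, give each point the largest value taken on the elements of $Q$ at or below it, and give it $0$ if there are none. In particular, the distance of a $\Xi$-valued function from monotonicity does not change if real values are allowed.

**Theorem 5** (dimension reduction [7, Theorem 1.8]). *Fix an order on each coordinate and let $f:\Sigma^n\to\mathbb R$. Let $\mu_i$ be the average distance from monotonicity of the restrictions of $f$ to the lines in direction $i$. Then $f$ is within distance $4\sum_i\mu_i$ of a monotone function.*

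A matrix is a *chain* if it has no two incomparable rows. So $f$ is unate if and only if every $M^i$ is a chain. Let $\delta_i$ be the distance of $M^i$ from the nearest chain. Ordering coordinate $i$ according to that chain and applying Theorem 5 gives

$$\Delta\stackrel{\rm def}=\sum_{i=1}^n\delta_i\ \ge\ \epsilon_{\rm U}(f)/4.\tag{1}$$

## 3. Proof of Theorem 1

We construct a random function that is far from unate with constant probability, although a small fixed set of queries rarely contains evidence of this.

### 3.1. The construction

Let $w=\lfloor\sqrt{n/2}\rfloor$. The first $w^2$ coordinates are *address* coordinates, and they form $w$ blocks of size $w$. The other $m\ge n/2$ are *data* coordinates. Put

$$\eta=25600\,\epsilon,\qquad k=\min\Big\{\Big\lfloor\frac d2\Big\rfloor,\Big\lfloor\frac{(r-1)\sqrt n}{\eta}\Big\rfloor\Big\},\qquad p=\frac{\eta k}{(r-1)m}.$$

Then $\eta\le1/100$, $k\ge2$ and $k=\Theta(K)$. Also $p\le\sqrt n/m$, so $p\le1/2$ and $mp^2\le2$.

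In a data coordinate, the *level* of a symbol $a$ is $\lfloor a/2\rfloor\bmod k$. Level sizes differ by a factor of at most two, so each level holds at most a $2/(k+1)$ fraction of $\Sigma$. The symbols $2j$ and $2j+1$ are *twins*, and they share a level. At least $4/5$ of the symbols have a twin.

In an address coordinate, even symbols have level $1$ and odd symbols have level $0$. The fraction of even symbols lies in $[1/2,3/5]$.

**Definition 2.** A *random term* $T$ is formed by the following independent choices. It selects one uniform coordinate from each address block. At each data coordinate, with probability $p$, it has a *literal* $(t,\sigma)$, uniform in $\{0,\dots,k-1\}\times\{0,1\}$. We call $\sigma$ the *sign* of the literal.

- A point $x$ *reaches* $T$ if it is even at all selected address coordinates, and $x_i$ has level at least $t$ whenever $T$ has a literal $(t,\sigma)$ at $i$.
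- The triple $(x,T,i)$ is a *tie* if $x$ reaches $T$, the term has a literal $(t,\sigma)$ at $i$, and $x_i$ has level exactly $t$.
- The point $x$ *satisfies* $T$ if it reaches $T$ and, in every tie $(x,T,i)$, the parity of $x_i$ equals the sign at $i$.

Each term is reached by at most a fraction $\mu=(3/5)^w$ of the points. Since $\epsilon\ge2^{-\sqrt n/2}$ and $n$ is large, $n\mu\le\epsilon$.

Let $\theta(x)=\Pr_T[x\text{ reaches }T]$, and let $\bar\theta\le\mu$ be its average over $x$. Put

$$N=\lfloor1/(400\bar\theta)\rfloor,\qquad \tau=\eta N\bar\theta .$$

Then $N\bar\theta\in[1/800,1/400]$, so $\tau\in[32\epsilon,64\epsilon]$.

Draw $r-1$ *families* of $N$ terms each, all independently. Let $f(x)\in\Xi$ be the number of families that contain a term satisfied by $x$. Finally, draw independent uniform permutations $\pi_1,\dots,\pi_n$ of $\Sigma$, and set

$$\hat x=(\pi_1(x_1),\dots,\pi_n(x_n)),\qquad F(x)=f(\hat x).$$

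Clearly $\epsilon_{\rm U}(F)=\epsilon_{\rm U}(f)$.

**Lemma 6.** $\Pr[\epsilon_{\rm U}(f)>\epsilon]\ge2^{-11}$.

**Lemma 7.** *Let $Q\subseteq\Sigma^n$ be a fixed set of at most $q$ points, and let $D=\lceil\log_{6/5}(2^{13}q^2)\rceil$. The probability that no unate function agrees with $F$ on $Q$ is at most*

$$2^{-13}+\frac{512\,Dq\,\epsilon}{n\sqrt k}.$$

Before proving the lemmas we derive Theorem 1. By Lemma 6, a tester rejects $F$ with probability greater than $2^{-12}$. A one-sided tester can reject only if no unate function agrees with the answers it received. If the tester is non-adaptive, its query set is independent of $F$. Lemma 7 then gives $Dq=\Omega(n\sqrt k/\epsilon)=\Omega(B)$, and hence $q=\Omega(B/\ell)$.

### 3.2. Proof of Lemma 6

**The second moment of $\theta$.** We have

$$\theta(x)=\prod_{j=1}^w\phi_j(x)\prod_{i\text{ data}}\theta_i(x_i).$$

Here $\phi_j(x)$ is the fraction of even symbols in block $j$, and $\theta_i(x_i)\in[1-p,1]$ is the probability that coordinate $i$ does not prevent $x$ from reaching $T$.

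For uniform $x$ these factors are independent. The ratio of second moment to squared mean is at most $1+1/w$ for each $\phi_j$. It is at most $1+p^2$ for each $\theta_i$, whose variance is at most $p^2/4$ and whose mean is at least $1/2$. Hence

$$\mathrm E[\theta^2]\le e^{1+mp^2}\bar\theta^2\le21\,\bar\theta^2.\tag{2}$$

**Counting ties.** For fixed $x$ and a data coordinate $i$,

$$\Pr_T[(x,T,i)\text{ is a tie}]=\frac pk\cdot\frac{\theta(x)}{\theta_i(x_i)}.\tag{3}$$

The last ratio lies in $[\theta(x),2\theta(x)]$ and does not depend on $x_i$. Recall that $(r-1)mp/k=\eta$. So the expected number of ties of a uniform $x$ is at most $2\tau$. The expected number of those in which $x_i$ has a twin is at least $0.8\tau$.

Call a tie $(x,T,i)$ *spoiled* if $x$ takes part in another tie, or reaches another term in the family of $T$. Call it *clean* if it is not spoiled and $x_i$ has a twin.

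Condition on $x$ and on $(x,T,i)$ being a tie. The choices of $T$ at different data coordinates remain independent, and the other terms are unaffected. Therefore:

- a second tie with $T$ has probability at most $2mp/k\le2\eta$;
- a tie with another term has probability at most $2\eta N\theta(x)$;
- reaching another term of the family has probability at most $N\theta(x)$.

By (2) and (3), the expected number of spoiled ties of a uniform $x$ is at most

$$2\eta N\cdot\mathrm E\big[\theta\cdot(0.02+1.02N\theta)\big]\le2\tau\Big(0.02+\frac{1.02\cdot21}{400}\Big)<0.2\tau .$$

So the expected number of clean ties is at least $0.6\tau$.

**From clean ties to distance.** Let $(x,T,i)$ be clean, and obtain $x'$ by replacing $x_i$ with its twin. Then $(x',T,i)$ is clean as well. Exactly one of $x,x'$ satisfies $T$, as determined by the sign of $T$ at $i$. Neither reaches another term of that family, and they satisfy the same terms in all other families. Hence $f$ is larger by one at the point that satisfies $T$. The pairs $\{x,x'\}$ obtained in this way are disjoint.

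For a pair $P$ of twins, let $W(T,i,P)$ be the fraction of points $x$ such that $x_i\in P$ and $(x,T,i)$ is clean. Note that $W(T,i,P)\le2\mu/d$. Whichever way $P$ is ordered in coordinate $i$, all the pairs of one sign violate monotonicity. Thus

$$\epsilon_{\rm U}(f)\ \ge\ Y\stackrel{\rm def}=\frac12\sum_{i,P}\ \min_{\sigma\in\{0,1\}}\ \sum_{T\text{ with sign }\sigma\text{ at }i}W(T,i,P).$$

The numbers $W(T,i,P)$ do not depend on the signs. Fix everything but the signs, fix $(i,P)$, and list the nonzero numbers as $W_1\ge W_2\ge\cdots$. The terms in positions $2j-1$ and $2j$ get opposite signs with probability $1/2$. So the minimum has expectation at least

$$\tfrac12(W_2+W_4+\cdots)\ge\tfrac14\Big(\sum_jW_j-W_1\Big).$$

There are at most $nd/2$ choices of $(i,P)$, so

$$\mathrm E[Y]\ge\tfrac18(0.6\tau-n\mu)\ge\tau/16.$$

Let $Z_T\le\mu$ be the fraction of points that have a tie with $T$. These variables are independent, their sum has expectation at most $2\tau$, and $Y\le\frac12\sum_TZ_T$. Hence $\mathrm E[Y^2]\le\frac14(4\tau^2+2\tau\mu)\le2\tau^2$. The Paley–Zygmund inequality gives

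$$\Pr[Y>\tau/32]\ge\frac14\cdot\frac{(\tau/16)^2}{2\tau^2}=2^{-11}.$$

Since $\tau/32\ge\epsilon$, the lemma follows. ∎

### 3.3. Proof of Lemma 7

Call two points *close* if they differ in at most $D$ coordinates. Write $x\preceq y$ if, in every coordinate, the level of $\hat x_i$ is at most that of $\hat y_i$.

If $x_i\ne y_i$, then $(\hat x_i,\hat y_i)$ is a uniform pair of distinct symbols. Their levels coincide with probability at most $2/3$. By symmetry, the first level is at most the second with probability at most $5/6$. Hence the event

$$\mathcal E:\quad\text{all }x,y\in Q\text{ with }x\preceq y\text{ are close}$$

fails with probability at most $q^2(5/6)^D\le2^{-13}$.

**Notation 3.** For a term $T$ and a data coordinate $i$, let $Q_{T,i}$ be the set of $x\in Q$ such that $\hat x$ reaches $T$ once the literal at $i$, if any, is deleted. Let

$$A_{T,i}=\{x_i:\ x,y\in Q_{T,i}\text{ are close and }x_i\ne y_i\}.$$

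The term $T$ is *exposed at $i$* if it has a literal $(t,\sigma)$ at $i$, and $\pi_i(a)$ has level $t$ and parity $\sigma$ for some $a\in A_{T,i}$. A *clash at $i$* is a pair of terms exposed at $i$ whose literals there are $(t,0)$ and $(t,1)$, for the same $t$.

The purpose of deleting the literal is that $A_{T,i}$ depends neither on $\pi_i$ nor on the choices that the terms make at $i$.

**Claim 7.1.** If $\mathcal E$ holds and there is no clash, then some unate function agrees with $F$ on $Q$.

**Proof.** In each coordinate, order the permuted symbols by level. If a term with literal $(t,\sigma)$ at $i$ is exposed at $i$, then inside level $t$ of coordinate $i$ put the symbols of parity $\sigma$ above the others. These demands are consistent because there is no clash. Complete the orders arbitrarily.

Let $x,y\in Q$, with $\hat x$ below $\hat y$ in the product of these orders, and let $\hat x$ satisfy $T$. Then $x\preceq y$, so $x$ and $y$ are close and $\hat y$ reaches $T$.

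Suppose that $\hat y$ does not satisfy $T$. Then $T$ has a literal $(t,\sigma)$ at some $i$ where $\hat y_i$ has level $t$ and parity $1-\sigma$. The level of $\hat x_i$ is both at least $t$ and at most $t$, so $\hat x_i$ has parity $\sigma$. Thus $x_i\in A_{T,i}$, and $T$ is exposed at $i$. But then $\hat x_i$ was placed above $\hat y_i$, a contradiction.

So $\hat y$ satisfies every term that $\hat x$ satisfies, and $F(x)\le F(y)$. Pull the orders back through the permutations and apply Fact 4. ∎

Let $X_i=\sum_T|A_{T,i}|$.

**Claim 7.2.** $\Pr[\text{clash at }i]\le\mathrm E[X_i]\cdot p/k^{3/2}$.

**Proof.** Condition on everything except $\pi_i$ and the choices of the terms at $i$. This fixes the sets $A_{T,i}$.

A clash requires distinct terms $T,T'$ and symbols $a\in A_{T,i}$, $a'\in A_{T',i}$ whose images have equal levels and opposite parities. In particular $a\ne a'$. There are at most $X_i^2$ choices of $(T,a,T',a')$. For each choice, the images have equal levels with probability at most $2/k$. Given $\pi_i$, both terms have the required literals with probability $(p/2k)^2$.

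The conditional probability of a clash is therefore at most $\min\{1,\xi^2\}\le\xi$, where $\xi=X_ip/k^{3/2}$. Now take expectations. ∎

**Claim 7.3.** $\sum_i\mathrm E[X_i]\le4Dq\,(r-1)N\bar\theta$.

**Proof.** Fix a term $T$. Let $Q_T$ be the set of $x\in Q$ such that $\hat x$ reaches $T$. Each $\hat x$ is uniform, so $\mathrm E|Q_T|\le q\bar\theta$. Take a spanning forest of the graph of close pairs on $Q_T$.

Call a data coordinate $i$ *free* if $T$ has no literal there. For such $i$ we have $Q_{T,i}=Q_T$. Let $a\in A_{T,i}$, as witnessed by $x$ and $y$. The forest path from $x$ to $y$ has an edge on which coordinate $i$ changes from $a$ to another symbol. One edge serves at most $2D$ pairs $(i,a)$, so

$$\sum_{i\text{ free}}|A_{T,i}|\le2D\,|Q_T|.$$

Each data coordinate $i$ is free with probability at least $1/2$, independently of $A_{T,i}$. Hence $\sum_i\mathrm E|A_{T,i}|\le4Dq\bar\theta$. Sum over the $(r-1)N$ terms. ∎

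By Claims 7.2 and 7.3, a clash occurs with probability at most

$$\frac{4Dq(r-1)N\bar\theta\,p}{k^{3/2}}=\frac{4Dq\,\tau}{m\sqrt k}\le\frac{512\,Dq\,\epsilon}{n\sqrt k}.$$

Together with Claim 7.1, this proves Lemma 7 and completes the proof of Theorem 1. ∎

## 4. Proof of Theorem 2

Algorithm 1 is non-adaptive, and it never rejects a unate function. It uses $O(\ell^2)$ pairs $(s,t)$ and at most $2R$ queries for each, which gives the stated complexity.

From now on $f$ is $\epsilon$-far from unate, so $\Delta\ge\epsilon/4$ by (1). We prove three lemmas and then combine them.

### 4.1. A matching of conflicting rows

**Definition 4.** The *conflict* between rows $a$ and $b$ of a matrix $M$ is

$$c(a,b)=\min\big\{\Pr_z[M(a,z)<M(b,z)],\ \Pr_z[M(a,z)>M(b,z)]\big\}.$$

Build a matching on the rows of $M^i$ greedily, each time taking two unmatched rows of largest conflict. Let $\omega(a)$ be the conflict of the pair containing $a$, or $0$ if $a$ is left unmatched. The greedy rule ensures that $c(a,b)\le\omega(a)+\omega(b)$ for all $a,b$. Put

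$$\nu_i=\frac1d\sum_a\omega(a),\qquad L=\big\lceil\log_{8/7}\min\{d,\,8rn/\epsilon\}\big\rceil=O(\ell).$$

**Lemma 8.** *For every $i$ we have $\delta_i\le3L\nu_i+\epsilon/(8n)$. Consequently, $\sum_i\nu_i\ge\Delta/(6L)$.*

**Proof.** Form a tournament on the rows, directing each pair as $a\to b$ so that $\Pr_z[M^i(a,z)>M^i(b,z)]=c(a,b)$.

Consider a group $H$ of $g\ge2$ rows, with degrees counted inside $H$, and let $\omega(H)=\sum_{a\in H}\omega(a)$. Suppose $j\geq 1$ of its rows have out-degree above $7g/8$. One of them has in-degree at least $(j-1)/2$, which forces $j<g/4$. The same holds with the two degrees exchanged. So more than $g/2$ rows have both degrees at most $7g/8$. Among them choose a *pivot* $a$ with $\omega(a)\le2\omega(H)/g$.

Replace $H$ by three consecutive groups: the in-neighbors of $a$, then $\{a\}$, then the out-neighbors. *Mark* each entry of an in-neighbor that exceeds the pivot's entry in the same column. Likewise, mark each entry of an out-neighbor that is smaller than the pivot's. Measured in whole rows, the amount marked is

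$$\sum_{b\in H\setminus\{a\}}c(a,b)\le g\,\omega(a)+\omega(H)\le3\,\omega(H).$$

Start with a single group and perform $L$ rounds, each splitting all groups of size at least two. At most a $3L\nu_i$ fraction of the entries is marked. In every column, unmarked entries from different groups are correctly ordered, as one sees by comparing both with the pivot that separated them.

It follows that, in each column, at most $r-1$ groups contain two different unmarked values. In that column, mark these groups entirely. By the choice of $L$, each group is a singleton or has size at most $\epsilon d/(8rn)$. So this step marks at most a further $\epsilon/(8n)$ fraction of the entries.

Fix any order of the rows that refines the order of the groups. The unmarked entries of every column are now sorted. By Fact 4, the marked entries can be changed to produce a chain. This proves the first claim. The second follows by summing over $i$ and using $\epsilon/8\le\Delta/2$. ∎

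### 4.2. The spread of the rows

Let $I_i=\mathrm E_{a,b,z}|M^i(a,z)-M^i(b,z)|$, where $a,b,z$ are uniform and independent.

**Lemma 9.** $\sum_iI_i\le8r\sqrt n\,\Delta/\epsilon$.

**Proof.** Fix $j\in\{1,\dots,r-1\}$, and let $g$ be the indicator of $f\ge j$. Define $I_i(g)$ in the same way as $I_i$, and let $g_i(a)=\mathrm E[g(x)\mid x_i=a]$.

The $i$-th matrix of $g$ is within distance $\delta_i$ of a Boolean chain. In a Boolean chain, the distance between two rows equals the absolute difference of their means. Passing to this chain and back gives

$$I_i(g)\le\mathrm E_{a,b}|g_i(a)-g_i(b)|+4\delta_i\le\sqrt{2\,\mathrm{Var}(g_i)}+4\delta_i.$$

The functions $g_i(x_i)-\mathrm E[g]$ are the projections of $g-\mathrm E[g]$ onto mutually orthogonal subspaces. Hence $\sum_i\mathrm{Var}(g_i)\le\mathrm{Var}(g)\le1/4$. By Cauchy–Schwarz, $\sum_iI_i(g)\le\sqrt n+4\Delta$.

The quantity $I_i$ is the sum of $I_i(g)$ over the $r-1$ values of $j$. So $\sum_iI_i\le r(\sqrt n+4\Delta)$, and the lemma follows from $\Delta\ge\epsilon/4$. ∎

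### 4.3. A birthday lemma

**Lemma 10.** *Suppose a matrix with $d$ rows has at least $\rho d>0$ disjoint pairs of incomparable rows, and the sums of the rows in these pairs take at most $h$ values. Then a uniform independent sample of $s\ge28\sqrt h/\rho$ rows contains an incomparable pair with probability at least $1/2$.*

**Proof.** Draw rows one at a time. Let $U$ be the set of rows incomparable with some row drawn so far.

Suppose $|U|<\rho d/(2\sqrt h)$. Then at least $\rho d/2$ of the pairs avoid $U$. Classify these pairs $(a,a')$ by the sum of their first row $a$. At least $\rho d/4$ of them lie in classes of size at least $\rho d/(4h)$.

Let $(a,a')$ and $(b,b')$ be in the same class. If $a$ and $b$ differ as vectors, they are incomparable, since their sums are equal. Otherwise $a$ is incomparable with $b'$. So $a$ is incomparable with a row from every pair in its class. Hence, with probability at least $\rho/4$, the next draw enlarges $U$ by at least $\rho d/(4h)$.

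At most $3\sqrt h$ such draws bring $|U|$ to $\rho d/(2\sqrt h)$. This takes at most $12\sqrt h/\rho$ draws in expectation. The expected number of further draws until one lands in $U$ is at most $2\sqrt h/\rho$. Markov's inequality completes the proof. ∎

### 4.4. Conclusion

**Choosing $t$.** Matched pairs with conflict below $\epsilon/(48Ln)$ contribute at most $\epsilon/(48L)\le\Delta/(12L)$ to $\sum_i\nu_i$. Every other conflict lies in $[1/t,2/t)$ for some $t\in\{2,4,\dots,2^J\}$, where $J=\lceil\log_2(48Ln/\epsilon)\rceil$.

For a given $t$, let $\rho_id$ be the number of matched pairs of $M^i$ with conflict in this interval. They contribute at most $4\rho_i/t$ to $\nu_i$. By Lemma 8 we can fix $t$ such that

$$\sum_i\rho_i\ge t\Delta/\Lambda,\qquad\text{where }\Lambda=48LJ=O(\ell^2).$$

Let $G=16\Lambda r\sqrt n/\epsilon$. Call $i$ *good* if $tI_i\le G\rho_i$ and $\rho_i\ge\epsilon/(16\Lambda n)$. By Lemma 9, the coordinates failing the first condition contribute at most $t\Delta/(2\Lambda)$ to the sum. Those failing the second contribute at most $\epsilon/(16\Lambda)$. Hence

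$$\sum_{i\text{ good}}\rho_i\ge\frac{t\epsilon}{16\Lambda}.\tag{4}$$

**A trial in a good coordinate.** Fix a good $i$ and draw $t$ columns. Use half of the columns for each of the two inequalities. Each of the $\rho_id$ pairs is then seen to be incomparable on the drawn columns with probability at least $(1-e^{-1/2})^2>1/7$. So with probability at least $1/14$, at least $\rho_id/14$ of the pairs are incomparable on them.

Let $S_a$ be the sum of row $a$ over the drawn columns. The expectation of $\mathrm E_{a,b}|S_a-S_b|$ is at most $tI_i\le G\rho_i$. So this quantity exceeds $28G\rho_i$ with probability at most $1/28$. When it does not, there is a row $b$ such that $|S_a-S_b|\le784G$ for all but $\rho_id/28$ rows $a$.

Discard the pairs that contain an exceptional row. With probability at least $1/28$, Lemma 10 then applies with

$$\rho=\rho_i/28,\qquad h=\min\{d,\,1568G+1\}=O(\Lambda K).$$

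Let $s_i$ be the least power of two that is at least $784\sqrt h/\rho_i$. A trial with parameters $(s_i,t)$ that selects coordinate $i$ rejects with probability at least $1/56$.

**Choosing $s$.** Over the good coordinates, $s_i$ takes $O(\ell)$ values. By (4), $\sum_{i\text{ good}}1/s_i=\Omega(t\epsilon/(\Lambda\sqrt h))$. So for some $s$, the number $n_s$ of good coordinates with $s_i=s$ satisfies

$$\frac{n_s}{n}\cdot\frac1{st}=\Omega\Big(\frac{\epsilon}{n\,\ell\,\Lambda\sqrt h}\Big)=\Omega\Big(\frac1{B\ell^4}\Big).$$

For large enough $C$ this gives $\frac{n_s}n\cdot\frac R{st}\ge112$. In particular $st\le R$, so the algorithm uses the pair $(s,t)$. The probability that none of its trials rejects is at most $e^{-112/56}<1/3$. ∎

## 5. Proof of Theorem 3

A tester is *comparison-based* if its queries and its decision depend only on its coins and on the relative order of the answers. We use the following reduction.

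**Theorem 11** ([11, 8]; as stated in [2, Theorem 3.1]). *Consider a property of real-valued functions on a finite domain, such that distance to the property is unchanged by strictly increasing maps of the range. If it has a $q$-query tester with error probability $\gamma$, then it has a $q$-query comparison-based tester with error probability $2\gamma$.*

The error can first be reduced by a constant number of repetitions. So it suffices to treat a comparison-based tester with $q$ queries and error at most $1/3$.

**The functions.** Draw independent uniform permutations $\pi_1,\dots,\pi_n$ of $\Sigma$, and let

$$f(x)=\sum_{j=1}^n\pi_j(x_j)\,d^{\,n-j}.$$

This function is unate. Let $v=\lceil3\epsilon d\rceil\le4\epsilon d$, and call the pairs $\{0,1\},\dots,\{2v-2,2v-1\}$ *special*. For $i\in\{2,\dots,n\}$, define $f_i$ like $f$, with one change. When $x_1$ is odd and $\pi_i(x_i)$ belongs to a special pair, this digit is replaced by the other member of the pair.

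Since $d\ge10$, each special pair is ordered in each of the two ways on at least a $0.45$ fraction of the lines in direction $i$. Every order on coordinate $i$ is therefore violated by at least $0.45\,v\,d^{n-1}$ disjoint pairs of points. Hence $\epsilon_{\rm U}(f_i)>\epsilon$.

**The run on $f$.** Arrange the queries made so far in a prefix tree. Let $A_j$ be the set of symbols that occur in coordinate $j$ on edges leaving a node with at least two children. The tree has at most $q$ leaves, so $\sum_j|A_j|\le2q$.

If two queries $x,y$ first differ at $j$, then $x_j,y_j\in A_j$, and their comparison is decided by $\pi_j(x_j)$ and $\pi_j(y_j)$. So we may reveal $\pi_j(a)$ only when $a$ enters $A_j$. Each newly revealed value is uniform among the values not yet used in its coordinate.

**Comparing the runs.** Let $i$ be uniform in $\{2,\dots,n\}$, independent of everything else. With the same coins, the runs on $f$ and on $f_i$ coincide unless the run on $f$ ends with a special pair inside $\pi_i(A_i)$.

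Let $u=\lfloor\frac18\sqrt{d/\epsilon}\rfloor$. The first $u$ values revealed in coordinate $i$ contain a special pair with probability at most $v(u/d)^2\le1/16$. Also, $|A_i|>u$ with probability at most $2q/((n-1)(u+1))$. The two runs must differ with probability at least $1/3$, so

$$\frac13\le\frac1{16}+\frac{16\,q}{(n-1)\sqrt{d/\epsilon}}.$$

Hence $q=\Omega(n\sqrt{d/\epsilon})$. ∎
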